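\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\DD}{\mathrm D}
\newcommand{\ii}{\mathrm i}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\theenumi}{\alph{enumi}}

\title[Uniqueness and Branching in Variational Data Assimilation]{Uniqueness and Branching of Optimal Controls for Variational Data Assimilation in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49J55, 49K45; Secondary 60H10, 60G35}

\begin{document}
\begin{abstract}
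In variational data assimilation with white observation noise, optimal trajectories solve a Hamiltonian system driven by the observations.
Br\"ocker showed that if the solutions of this system are unique and depend continuously on their initial values, then the optimal control is unique precisely where the value function is differentiable.
He conjectured that fewer than the roughly three derivatives he required of the stochastic running costs would suffice.
We determine how far the requirement can be lowered.
Under his standing hypotheses and Lipschitz type conditions on the Hamiltonian, and for a signal independent of the noise, the criterion holds almost surely if the spatial gradient of these costs has modulus of continuity $s\log^{3/2}(1/s)$.
The exponent $3/2$ cannot be increased.
We construct minimum energy problems, with trivial dynamics and time dependent observation functions, in which the noise causes global minimisers to coincide for a while and then separate, although the value function is differentiable at their starting point.
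If the criterion is to hold for every observation path with finite $p$--variation for all $p>2$, the threshold is $5/2$ derivatives instead.
\end{abstract}
\maketitle

\section{Introduction and main results}
\label{sec:introduction}
Variational data assimilation estimates the trajectory of a dynamical model from noisy observations by minimising a cost functional.
If the model or the observations are nonlinear, the functional need not be convex, and one would like to know when the estimate is unique.
For smooth problems, optimal control theory answers this question in terms of the differentiability of the value function, see~\cite{CS}.
The subject of this paper is the amount of smoothness needed for that answer to remain correct when the observations contain white noise.

We work in the setting of Br\"ocker~\cite{B}.
Let $I=[0,T]$ and $E=\R^n$, which we identify with its dual.
An {\em observation path} is a continuous function $\eta:I\to\R^d$ with finite $p$--variation for every $p>2$.
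The main example is $\eta=\zeta+W$, where the signal $\zeta$ is absolutely continuous and $W$ is a standard Wiener process.
Integrals against $\eta$ are Young integrals, and $\DD_k$ is the derivative with respect to the $k$th argument.

\medskip\noindent\textbf{Problem VAR.}
{\itshape Given $\xi\in E$, minimise
\[
A(x,u)=\int_I\phi(t,x(t),u(t))\,\dd t+\int_I\psi(t,x(t))\,\dd\eta(t)
\]
subject to $\dot x=f(t,x)+g(t,x)u$, $u(t)\in U\subset E$ and $x(0)=\xi$.}
\medskip

The infimum is denoted by $V(\xi)$, and $\psi$ is called the stochastic running costs.
We put
\[
H(t,x,\lambda,u)=\phi(t,x,u)+\lambda\cdot\big(f(t,x)+g(t,x)u\big),
\qquad m(t,x,\lambda)=\inf_{u\in U}H(t,x,\lambda,u).
\]
Our first hypothesis collects the standing assumptions of~\cite{B} (Hypotheses~1--3 there).

\begin{hypothesis}
\label{hyp:standing}
\begin{enumerate}
\item $U$ is closed and convex. The functions $f,g,\phi$ and their derivatives in $x$ are continuous, $\phi$ is convex in $u$, and $\phi\geq c(\abs u^r-\abs x^\delta)$ with $c,\delta>0$ and $r>1$. The infimum defining $m$ is attained at a unique point $\upsilon(t,x,\lambda)$.
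\item On $I\times\{\abs x\leq R\}$, the function $\psi$ is H\"older with exponent $\kappa>\frac12$ and constant $C(1+R^\alpha)$. Further, $\DD_2\psi$ is locally H\"older in $(t,x)$ with an exponent larger than $\frac12$.
\item There are $R_0>0$ and $d_0\in L^1(I)$ with $\abs{\DD_2\phi(t,y,u(t))}\leq C\abs{\phi(t,y,u(t))}+d_0(t)$ whenever the process $(x,u)$ has finite costs and $\abs{y-x(t)}\leq R_0$.
\item Some process starting at $\xi_0$ has finite costs. Local solutions of the state equation starting near $\xi_0$ satisfy $\norm{\dot x}_r\leq C(1+\norm u_r^\beta)$ and $\norm x_\infty\leq C(1+\norm u_r^\gamma)$, where $\gamma(\alpha+\kappa-\frac12)+\frac\beta2<r$ and $\gamma\delta<r$.
\end{enumerate}
\end{hypothesis}

Under Hypothesis~\ref{hyp:standing}, there is a neighbourhood $\mathcal X$ of $\xi_0$ on which the following holds for every observation path (see~\cite{B}, Theorems~1, 2 and~4, and Lemma~10 with its proof).
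Problem~VAR has a minimiser.
Every optimal control has the form $u=\upsilon(t,x,\lambda)$, where $\lambda(T)=0$ and
\begin{equation}
\label{equ:ham}
\dot x=\DD_3m(t,x,\lambda),\qquad
\dd\lambda=-\DD_2m(t,x,\lambda)\,\dd t-\DD_2\psi(t,x)\,\dd\eta .
\end{equation}
These optimal pairs $(x,\lambda)$ are bounded, locally uniformly in $\xi$.

By a solution of~\eqref{equ:ham} we mean any continuous pair which satisfies the equations in integrated form.
No adaptedness can be assumed, since an optimal trajectory depends on the entire observation record.

\begin{definition}
The system~\eqref{equ:ham} is {\em stable} for a given $\eta$ if for all $R,\varepsilon>0$ there is an $\varepsilon'>0$ with the following property.
Any two solutions on an interval $[0,T']\subset I$ which are bounded by $R$, and whose initial values differ by at most $\varepsilon'$, differ by at most $\varepsilon$ throughout.
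\end{definition}

Stability implies that solutions are determined by their initial values and depend continuously on them in the uniform topology.
It also implies that a bounded sequence of solutions with convergent initial values converges to a solution.
By Theorem~5 of~\cite{B}, uniqueness and continuous dependence yield, for all $\xi\in\mathcal X$, the criterion
\begin{equation}
\label{equ:criterion}
V\text{ is differentiable at }\xi
\quad\Longleftrightarrow\quad
\text{the optimal control for $\xi$ is unique.}
\end{equation}
In Section~5 of~\cite{B}, uniqueness for~\eqref{equ:ham} is reported under the condition that $\DD_2\psi$ has continuous derivatives in $t$ and $x$ which are Lipschitz in $x$, and it is conjectured that less is needed.
Our first result shows that for almost all observations, $\DD_2\psi$ need not even be Lipschitz.
Let
\[
\omega(s)=s\log^{3/2}(e+1/s).
\]

\begin{hypothesis}
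\label{hyp:modulus}
On bounded sets and uniformly in $t$,
\begin{align*}
\abs{\DD_2\psi(t,x)-\DD_2\psi(t,\bar x)}&\leq C\omega(\abs{x-\bar x}),\\
\abs{\DD_2m(t,x,\lambda)-\DD_2m(t,\bar x,\bar\lambda)}&\leq C\big(\omega(\abs{x-\bar x})+\abs{\lambda-\bar\lambda}\big),\\
\abs{\DD_3m(t,x,\lambda)-\DD_3m(t,\bar x,\bar\lambda)}&\leq C\big(\abs{x-\bar x}+\abs{\lambda-\bar\lambda}\big).
\end{align*}
\end{hypothesis}

\begin{theorem}[Almost sure stability]
\label{thm:stable}
Assume Hypotheses~\ref{hyp:standing} and~\ref{hyp:modulus}, and let $\eta=\zeta+W$ with $\zeta$ absolutely continuous and independent of $W$.
Then almost surely the system~\eqref{equ:ham} is stable, and~\eqref{equ:criterion} holds for all $\xi\in\mathcal X$.
\end{theorem}

Our main result is that the exponent $3/2$ is optimal, for the criterion~\eqref{equ:criterion} as well as for stability.
The examples have $T=3$, $d=2$, $f=0$, $g$ the identity and $U=E$, so that $u=\dot x$.
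They use the minimum energy (or weakly constrained 4D--VAR) functional
\begin{equation}
\label{equ:energy}
A(x)=\frac12\int_I\abs{\dot x}^2\,\dd t+\Phi(x),\qquad
\Phi(x)=\frac12\int_I\abs{h(t,x)}^2\,\dd t-\int_I\langle h(t,x),\dd\eta\rangle .
\end{equation}
We call the observation function $h:I\times E\to\R^2$ {\em regular} if it is bounded with bounded continuous first derivatives, $h(t,\cdot)$ is smooth for each $t$, $\DD_2h$ is H\"older with an exponent larger than $\frac12$, and $\DD_2\abs h^2$ is Lipschitz in $x$ uniformly in $t$.
Hypothesis~\ref{hyp:standing} then holds at every $\xi_0$, with $r=2$, $\alpha=0$ and $\beta=\gamma=\delta=\kappa=1$.
Moreover, $m=\frac12\abs h^2-\frac12\abs\lambda^2$ has Lipschitz derivatives in $(x,\lambda)$, so that any loss of uniqueness in~\eqref{equ:ham} is due to the observations.

\begin{definition}
The optimal controls for~\eqref{equ:energy} {\em branch} at $\xi$ if there are at least two of them, they all coincide on $[0,1]$, and $V$ is differentiable at $\xi$.
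\end{definition}

In this case~\eqref{equ:criterion} fails, and~\eqref{equ:ham} has two solutions with the same initial value, both of which are global minimisers.
Put
\[
\tilde\omega(s)=\omega(s)\big(\log\log(e^e+1/s)\big)^{35}.
\]
As $s\to0$, this is $o(s\log^a(1/s))$ for every $a>3/2$.

\begin{theorem}[Branching under white noise]
\label{thm:branch}
Let $\eta=W$.
Each of the following holds for a suitable regular $h$ which satisfies
\begin{equation}
\label{equ:hmodulus}
\abs{\DD_2h(t,x)-\DD_2h(\bar t,\bar x)}\leq C\big(\abs{t-\bar t}+\tilde\omega(\abs{x-\bar x})\big)
\end{equation}
with an absolute constant $C$.
\begin{enumerate}
\item For $E=\R^2$ and any prescribed $p_0<1$, the optimal controls branch at $\xi=0$ with probability at least $p_0$.
\item For $E=\R^3$, almost surely there is a $\xi$ at which the optimal controls branch.
\end{enumerate}
\end{theorem}

The theorems in~\cite{B} hold for every observation path.
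Results of that kind require half a derivative more.

\begin{theorem}[Arbitrary observation paths]
\label{thm:pathwise}
\begin{enumerate}
\item Assume Hypothesis~\ref{hyp:standing}. Suppose that $\DD_2m$ and $\DD_3m$ are locally Lipschitz in $(x,\lambda)$ uniformly in $t$, and that $\DD_2^2\psi$ is locally H\"older in $(t,x)$ with an exponent larger than $\frac12$. Then for every observation path, \eqref{equ:ham} is stable and~\eqref{equ:criterion} holds on $\mathcal X$.
\item For $E=\R$, there are an observation path and a regular $h$, with $\DD_2^2h$ H\"older in $(t,x)$ with exponent $\frac12$, for which the optimal controls branch at $0$.
\end{enumerate}
\end{theorem}

We do not decide what happens for moduli between $\omega$ and $\tilde\omega$, and the power $35$ has not been optimised.
The observation functions in our examples depend on time and have a mirror symmetry, which exchanges the two branches.

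The exponent $3/2$ has a simple heuristic explanation.
By Brownian scaling, solutions of $\ddot x=Lx\dot W$ grow at a rate proportional to $L^{2/3}$ (compare~\cite{PW}).
For the modulus $s\log^a(1/s)$, trajectories at distance $e^{-N}$ see $L=N^a$.
The time they need to separate is then $\sum_NN^{-2a/3}$, which is finite if and only if $a>3/2$.
This does not yet produce minimisers, because solutions of that linear equation oscillate rapidly, and a minimiser cannot pass through conjugate points.
In our example, an auxiliary coordinate of the minimiser fits the noise.
Along the minimiser the noise thereby acquires a drift, which pushes the other coordinate away from zero without oscillations.

Regarding earlier work, the general results of Fang and Zhang~\cite{FZ} on adapted solutions allow the noise coefficient a modulus of essentially $s\log^{1/2}(1/s)$.
Degenerate equations with irregular coefficients and nondegenerate noise in the velocity are treated in~\cite{WZ,P,K}.
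Gomez, Lee, Mueller, Neuman and Salins~\cite{G} prove nonuniqueness for $\ddot x=\abs x^\alpha\dot W$, $0<\alpha<1$, started from rest at the origin.
Their result concerns It\^o solutions and H\"older coefficients, whereas Theorem~\ref{thm:branch} concerns minimisers and logarithmic moduli.
For deterministic variational problems, branching at low regularity goes back to Hartman and Wintner~\cite{HW}.

Several of our tools are borrowed.
The comparison of an arbitrary solution with Euler approximations is from Davie~\cite{D}, and the use of an almost Lipschitz flow for this purpose is from Shaposhnikov~\cite{S}.
A weighted distance like the one in Lemma~\ref{lem:euler} is used for a different equation in~\cite{K}.
Letting successive scales act on time intervals of summable length is a well known way of separating trajectories, see for instance Hess-Childs and Rowan~\cite{HR}.
Lemma~\ref{lem:near} is a version of the translation argument familiar from directed polymers and the random Burgers equation.

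Theorems~\ref{thm:stable} and~\ref{thm:pathwise}(a) are proved in Section~\ref{sec:stability}.
Section~\ref{sec:mechanism} describes the mechanism common to our examples and proves Theorem~\ref{thm:pathwise}(b).
Theorem~\ref{thm:branch} is proved in Section~\ref{sec:noise}, and Section~\ref{sec:example} returns to the geophysical models of~\cite{B}.

\section{Proof of stability results}
\label{sec:stability}
We recall some standard facts about Young integrals (see~\cite{B}, Lemmas~2--4).
Let $[\,\cdot\,]_q$ denote $q$--variation over the interval of integration, and let $\frac1p+\frac1q>1$.
Then
\begin{equation}
\label{equ:young}
\Big|\int_s^t\big(G(r)-G(s)\big)\,\dd\eta(r)\Big|\leq C[G]_q[\eta]_p .
\end{equation}
If integrands converge uniformly with bounded $q$--variation, then their integrals converge.
For $G$ absolutely continuous and $B$ continuous, integration by parts gives
\begin{equation}
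\label{equ:parts}
\int_s^tG\,\dd B=G(s)\big(B(t)-B(s)\big)+\int_s^tG'(r)\big(B(t)-B(r)\big)\,\dd r .
\end{equation}

To prove Theorem~\ref{thm:stable}, we may condition on $\zeta$ and regard it as deterministic.
It is enough to treat a fixed $R\in\mathbb N$.
Write $w=(x,\lambda)$, $b=(b_1,b_2)=(\DD_3m,-\DD_2m)$ and $\sigma=-\DD_2\psi$.
After multiplying by smooth cutoffs equal to one on the ball of radius $R$, we can assume that $b$ and $\sigma$ are bounded, that Hypothesis~\ref{hyp:modulus} holds globally, and that $\sigma$ is globally H\"older with some exponent in $(\frac12,1)$.
We call this exponent $\kappa$ in the present section.

For $N\geq1$ put $\Delta=T2^{-N}$, $s_i=i\Delta$ and $v_i=\int_{s_i}^{s_{i+1}}\abs{\dot\zeta}\,\dd t$.
Let $b^N,\sigma^N$ be the mollifications of $b,\sigma$ in $x$ at scale $\Delta$.
They differ from $b,\sigma$ by at most $C\omega(\Delta)\leq C\Delta^\kappa$.
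The Lipschitz constants of $b_2^N$ and $\sigma^N$ in $x$ are at most $CN^{3/2}$, while those of $b_2^N$ in $\lambda$ and of $b_1^N$ in $w$ are at most $C$.
Define the Euler maps
\[
\Psi_i(w)=w+\int_{s_i}^{s_{i+1}}b^N(t,w)\,\dd t+\Big(0,\ \sigma^N(s_i,x)\big(\eta(s_{i+1})-\eta(s_i)\big)\Big)
\]
and $\Psi_{i,k}=\Psi_{k-1}\circ\dots\circ\Psi_i$, with $\Psi_{k,k}$ the identity.

\begin{lemma}
\label{lem:euler}
For every $\varepsilon\in(0,1)$ there is a $\tau=T2^{-N_0}$ so that almost surely, for all large $N$,
\[
\abs{\Psi_{i,k}(w)-\Psi_{i,k}(\bar w)}\leq2^{2\varepsilon N}\abs{w-\bar w}^{1-\varepsilon}
\]
whenever $0\leq s_k-s_i\leq\tau$ and $\abs w,\abs{\bar w}\leq R+1$.
\end{lemma}

\begin{proof}
Fix $p>(2n+2)/\varepsilon$.
Let $(x_l,\lambda_l)=\Psi_{i,l}(w)$, define $(\bar x_l,\bar\lambda_l)$ likewise, and put $D_l=\big(N(x_l-\bar x_l),\,\lambda_l-\bar\lambda_l\big)$.
The Lipschitz bounds give
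\[
D_{l+1}=D_l+a_l+G_l\big(W(s_{l+1})-W(s_l)\big),
\]
where $a_l$ and $G_l$ are determined by $W$ up to time $s_l$, and
\[
\abs{a_l}\leq C(N\Delta+N^{1/2}v_l)\abs{D_l},\qquad\abs{G_l}\leq CN^{1/2}\abs{D_l}.
\]
For a fixed vector $a$ and matrix $G$, It\^o's formula and H\"older's inequality show that $\norm{a+GW(\Delta)}_{L^p}^2\leq\abs a^2+(p-1)\abs G^2\Delta$, with $\abs G$ the Hilbert--Schmidt norm.
Applying this conditionally at each step, we obtain
\[
\norm{\Psi_{i,k}(w)-\Psi_{i,k}(\bar w)}_{L^p}
\leq N\exp\big(C_p(N\tau+N^{1/2}\norm{\dot\zeta}_1)\big)\abs{w-\bar w}
\leq2^{\varepsilon N}\abs{w-\bar w}
\]
if $\tau$ is small and $N$ is large.
Since $1-\varepsilon<1-2n/p$, Kolmogorov's continuity theorem bounds the $L^p$ norm of the $(1-\varepsilon)$--H\"older constant of $\Psi_{i,k}$ on the ball by $C2^{\varepsilon N}$.
This constant therefore exceeds $2^{2\varepsilon N}$ with probability at most $C2^{-\varepsilon pN}$.
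There are at most $C4^N$ pairs $(i,k)$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Choose $\nu\in(1-\kappa,\frac12)$, and put $\rho=\kappa+\nu-1$ and $\varepsilon=\rho/5$.
Fix a $\nu$--H\"older path $W$ for which the conclusion of Lemma~\ref{lem:euler} holds.
Constants may now depend on this path, but not on the solutions considered.

Let $w$ be any solution bounded by $R$.
Then $x$ is Lipschitz, so $\sigma(t,x(t))$ is $\kappa$--H\"older.
Put $d_l=\Delta^\nu+v_l$.
For $t\in[s_l,s_{l+1}]$, the estimate~\eqref{equ:young}, applied to the $W$ part of $\eta$, gives
\[
\Big|\int_{s_l}^t\big(\sigma(r,x(r))-\sigma(s_l,x(s_l))\big)\,\dd\eta(r)\Big|\leq C\Delta^\kappa d_l ,
\]
and in particular $\abs{w(t)-w(s_l)}\leq Cd_l$.
It follows that $\abs{b(t,w(t))-b^N(t,w(s_l))}\leq C(\Delta^\kappa+d_l)$.
Hence the local errors $e_l=\abs{w(s_{l+1})-\Psi_l(w(s_l))}$ satisfy $e_l\leq C\Delta^\kappa d_l$, and $\sum_le_l\leq C\Delta^\rho$.
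For $0\leq s_k-s_i\leq\tau$ we write
\[
w(s_k)-\Psi_{i,k}(w(s_i))=\sum_{l=i}^{k-1}\Big(\Psi_{l+1,k}\big(w(s_{l+1})\big)-\Psi_{l+1,k}\big(\Psi_l(w(s_l))\big)\Big).
\]
For large $N$, Lemma~\ref{lem:euler} and H\"older's inequality bound the sum by
\[
2^{2\varepsilon N}\sum_le_l^{1-\varepsilon}\leq C2^{3\varepsilon N}2^{-\rho(1-\varepsilon)N},
\]
which tends to zero.
So does $\max_ld_l$.
If $\bar w$ is a second solution and $s$ is a multiple of $\tau$, we conclude that
\[
\sup_{[s,s+\tau]\cap[0,T']}\abs{w-\bar w}\leq2^{2\varepsilon N}\abs{w(s)-\bar w(s)}^{1-\varepsilon}+o(1)
\]
as $N\to\infty$, uniformly in $w,\bar w$ and $T'$.
The right hand side can be made arbitrarily small by first choosing $N$ and then requiring $\abs{w(s)-\bar w(s)}$ to be small.
Stability follows after $T/\tau$ such steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pathwise}(a)]
Let $w,\bar w$ be solutions bounded by $R$, and again put $\sigma=-\DD_2\psi$.
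We have $\sigma(t,x)-\sigma(t,\bar x)=\Sigma(t)(x-\bar x)$, where $\Sigma(t)=\int_0^1\DD_2\sigma(t,\bar x+r(x-\bar x))\,\dd r$.
The function $\Sigma$ is bounded in a H\"older norm of exponent larger than $\frac12$, uniformly in $w,\bar w$.
By~\eqref{equ:young}, its indefinite integral against $\eta$ is uniformly bounded.
Using this integral as $B$ in~\eqref{equ:parts}, with $G=x-\bar x$ and $\abs{G'}\leq C\abs{w-\bar w}$, we find
\[
\abs{w(t)-\bar w(t)}\leq C\abs{w(0)-\bar w(0)}+C\int_0^t\abs{w-\bar w}\,\dd r .
\]
Gr\"onwall's lemma gives stability.
\end{proof}

\section{A mechanism for branching}
\label{sec:mechanism}
We now consider the functional~\eqref{equ:energy} on $H^1(I,E)$.
We identify the observation space $\R^2$ with $\mathbb C$, so that $\langle a,b\rangle=\re(\overline ab)$.
Put $\varrho=\sup(\abs h+\abs{\DD_1h}+\abs{\DD_2h})$.
By~\eqref{equ:parts},
\begin{equation}
\label{equ:apriori}
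\abs{\Phi(x)}\leq C\varrho\,(\varrho+\norm\eta_\infty)(1+\norm{\dot x}_2).
\end{equation}
Comparison with a constant path then bounds $\norm{\dot x}_2$ for all minimisers, independently of the starting point.

\begin{lemma}
\label{lem:value}
Let $h$ be regular and $\eta$ any observation path.
\begin{enumerate}
\item Every minimiser is continuously differentiable and satisfies
\begin{equation}
\label{equ:el}
\dd\dot x=\langle\DD_2h(t,x),\,h(t,x)\,\dd t-\dd\eta\rangle,\qquad\dot x(3)=0.
\end{equation}
\item If all minimisers starting at $0$ have the same initial velocity, then $V$ is differentiable at $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x$ ranges over a bounded subset of $H^1$, then $\DD_2h(t,x(t))$ has bounded $q$--variation for some $q<2$.
By continuity of the Young integral, $\Phi$ has the directional derivatives
\[
\Phi'(x)w=\int_I\langle\DD_2h(t,x)w,\,h(t,x)\,\dd t-\dd\eta\rangle,\qquad w\in H^1,
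\]
and both $\Phi(x)$ and $\Phi'(x)w$ are continuous along weakly convergent sequences of $x$ in $H^1$.
Item~(a) is the Euler--Lagrange equation with its natural boundary condition.
It shows that $\Phi'(x)\xi=-\dot x(0)\cdot\xi$ for a minimiser $x$ and a constant $\xi$.

Let $\xi_k\to0$, and let $x_k$ and $x$ be minimisers starting at $\xi_k$ and $0$, respectively.
Translating them gives
\[
\Phi(x_k)-\Phi(x_k-\xi_k)\leq V(\xi_k)-V(0)\leq\Phi(x+\xi_k)-\Phi(x).
\]
Every subsequence of $(x_k)$ has a weakly convergent subsequence.
By the second inequality and lower semicontinuity, its limit is a minimiser starting at $0$.
The mean value theorem now shows that both bounds equal $-\dot x(0)\cdot\xi_k+o(\abs{\xi_k})$.
\end{proof}

The examples consist of infinitely many stages $I_j=[t_{j+1},t_j]$, $j\geq j_0$, where $t_j=1+1/j$.
The parameters of stage $j$ are
\begin{equation}
\label{equ:parameters}
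\epsilon_j=\exp(-2^j),\quad\ell_j=j^3,\quad K_j=\ell_j^5,\quad S_j=\ell_j^7\,2^j,\quad\mu_j=j(j+1)S_j .
\end{equation}
Thus $\epsilon_{j+1}=\epsilon_j^2$, the length of $I_j$ is $S_j/\mu_j$, and $\epsilon_j$ decays faster than any power of $1/\mu_j$.
Inequalities between these parameters are always understood for $j_0$ sufficiently large.

On $I_j$ we use the fast time $s=\mu_j(t-t_{j+1})\in[0,S_j]$.
Let $\theta_j:\R\to[0,1]$ be smooth, supported in $(0,S_j)$ and equal to one on $[1,S_j-1]$, with $\abs{\theta_j'}\leq2$.
Put
\[
\chi(w)=1+\frac1{1+w^2},\qquad a(w)=-\frac{\chi'(w)}w=\frac2{(1+w^2)^2}.
\]
Note that $1\leq\chi\leq2$, $0<a\leq2$, $\abs{a'}\leq2a$, and $a\geq\frac12$ on $[-1,1]$.

The state is $x=(y,z)\in\R^2$, or just $x=z$ in Theorem~\ref{thm:pathwise}(b).
We take $h=h_*+\sum_{j\geq j_0}h_j$, where $h_j$ is even in $z$ and vanishes for $t\notin I_j$, and
\[
h_*(t,x)=\Lambda\,\theta_*(t)\,\epsilon_{j_0}^2\,\chi_*(z/\epsilon_{j_0}).
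\]
Here $\Lambda>0$ is a parameter, and $\theta_*,\chi_*$ are fixed smooth real functions.
The function $\theta_*$ is supported in $(2,3)$ and equals one on an open interval $I_*$.
The function $\chi_*$ is even and supported in $[-1,1]$, with $\chi_*(w)=w^2$ near $0$.

\begin{lemma}
\label{lem:mechanism}
Suppose that $h$ is regular and of this form.
Then the optimal controls branch at $0$ provided the following conditions hold.
\begin{enumerate}
\item Every minimiser starting at $0$ satisfies, for all $j\geq j_0$,
\begin{equation}
\label{equ:amplify}
z(t_{j+1})\geq\epsilon_{j+1},\ \ \dot z(t_{j+1})>0
\quad\Longrightarrow\quad
z(t_j)\geq\epsilon_j,\ \ \dot z(t_j)>0 .
\end{equation}
\item Some real $\varphi\in C_c^\infty(I_*)$ satisfies $\Lambda\re\int\varphi^2\,\dd\eta>\frac12\int\dot\varphi^2\,\dd t$.
\item All minimisers starting at $0$ have the same $\dot y(0)$ (if $y$ is present).
\end{enumerate}
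\end{lemma}

\begin{proof}
Let $x$ be a minimiser starting at $0$.
It is affine on $[0,1]$, where $h$ vanishes.
Suppose $\dot z(0)>0$.
Then $z(1)=\dot z(1)>0$, so the premise of~\eqref{equ:amplify} holds for all large $j$.
Downward induction gives $z(t_{j_0})\geq\epsilon_{j_0}$ and $\dot z(t_{j_0})>0$.
But $h$ vanishes when $t\geq t_{j_0}$ and $z\geq\epsilon_{j_0}$.
Hence $\dot z$ is constant from $t_{j_0}$ onwards, contradicting $\dot z(3)=0$.
The case $\dot z(0)<0$ is excluded by the symmetry $z\mapsto-z$.
Together with~(c), this shows that all minimisers coincide on $[0,1]$, and Lemma~\ref{lem:value} shows that $V$ is differentiable at $0$.

If $z$ vanished identically, replacing it by $\delta\varphi$ would change the costs by
\[
\delta^2\Big(\frac12\int\dot\varphi^2\,\dd t-\Lambda\re\int\varphi^2\,\dd\eta\Big)+O(\delta^4),
\]
which is negative for small $\delta$.
Thus $x$ and its mirror image are distinct minimisers.
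\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pathwise}(b)]
On $I_j$, omitting the index of the parameters, put
\[
h_j(t,z)=\epsilon^{5/2}\theta(s)\,e^{\ii t/\epsilon}\chi(z/\epsilon),\qquad
\dot\eta(t)=\mu^2\epsilon^{-1/2}e^{\ii t/\epsilon}.
\]
Let $\eta=0$ on $[0,1]$, $\dot\eta=0$ on $[t_{j_0},2]$ and $\dot\eta=1$ on $[2,3]$.
For $\nu<\frac12$, the contribution of $I_j$ to $\eta$ has $\nu$--H\"older constant at most $2\mu^2\epsilon^{1/2-\nu}$.
This is summable in $j$, so the sum of these contributions defines an observation path.

The functions $h_j$ tend to zero with their derivatives up to second order.
Further, $\DD_2^2h_j$ is bounded by $C\epsilon^{1/2}$ and has Lipschitz constant $C\epsilon^{-1/2}$ in $(t,z)$, so it is $\frac12$--H\"older uniformly in $j$.
As the supports are disjoint in time, $h$ has the required regularity.

Condition~(b) of Lemma~\ref{lem:mechanism} holds for large $\Lambda$.
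On $I_j$, Equation~\eqref{equ:el} reads
\[
\ddot z=\theta\,a(z/\epsilon)\big(\mu^2-\epsilon^3\theta\chi(z/\epsilon)\big)z .
\]
Under the premise of~\eqref{equ:amplify}, both $z$ and $\dot z$ are therefore positive and nondecreasing on $I_j$.
If $z(t_j)<\epsilon$, then $\ddot z\geq\mu^2z/4$ wherever $\theta=1$.
This gives $z(t_j)\geq\epsilon^2\cosh((S-2)/2)>\epsilon$, a contradiction.
Hence~\eqref{equ:amplify} holds and Lemma~\ref{lem:mechanism} applies.
\end{proof}

\section{Branching under white noise}
\label{sec:noise}
In the last proof, the observations were chosen to be in phase with $h$.
For $\eta=W$, we let the minimiser adjust the phase instead, and define
\begin{equation}
\label{equ:hj}
h_j(t,y,z)=\epsilon_j^2\mu_j^{3/2}\,\theta_j(s)\,e^{\ii y/\epsilon_j}\,\chi\Big(\frac z{K_j\epsilon_j}\Big).
\end{equation}
In this section, $C$ and $c$ are absolute positive constants.
We first prove the theorem, using three lemmas which are established afterwards.

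\begin{proof}[Proof of Theorem~\ref{thm:branch}]
For $k=0,1,2$ we have
\[
\abs{\DD_2^kh_j}\leq C\epsilon_j^{2-k}\mu_j^{3/2},\qquad
\abs{\DD_1\DD_2^kh_j}\leq C\epsilon_j^{2-k}\mu_j^{5/2}.
\]
Once $\mu_{j_0}\geq\Lambda$, the function $h_*$ obeys the same bounds with $j=j_0$.
The modulus of continuity of $\DD_2h_j$ in $x$, at distance $r$, is at most $C\mu_j^{3/2}\min\{r,\epsilon_j\}$.
Since $\mu_j\leq2j^{23}2^j$, we have $\epsilon_j\mu_j^{3/2}\leq C\tilde\omega(\epsilon_j)$.
Moreover, $\tilde\omega(r)/r$ is decreasing and at least one, and $\tilde\omega$ is increasing near zero.
The modulus is therefore at most $C\tilde\omega(r)$.
At most one term of $h$ is nonzero at any time, so~\eqref{equ:hmodulus} follows.
The same bounds show that $h$ is regular, with absolute constants, and that $\varrho\to0$ as $j_0\to\infty$ for fixed $\Lambda$.

Take nonzero $\varphi_1,\dots,\varphi_N\in C_c^\infty(I_*)$ with disjoint supports.
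The variables $\re\int\varphi_i^2\,\dd W$ are independent centred Gaussians.
The probability that one of the $\varphi_i$ satisfies condition~(b) of Lemma~\ref{lem:mechanism} thus tends to $1-2^{-N}$ as $\Lambda\to\infty$.
Fix $N$ and $\Lambda$ so that it exceeds $p_0$.
Condition~(c) holds almost surely by Lemma~\ref{lem:near}.
By Lemmas~\ref{lem:amplify} and~\ref{lem:allgood}, condition~(a) holds with probability tending to one as $j_0\to\infty$.
This proves item~(a).

For item~(b), let $h^{(k)}$ be the function just constructed for $p_0=1-2^{-k}$.
Choose smooth cutoffs $\rho_k:\R\to[0,1]$ with disjoint supports and uniformly bounded first and second derivatives, equal to one within distance $k$ of $10^k$.
Then
\[
h(t,x_1,x_2,x_3)=\sum_{k\geq1}\rho_k(x_3)\,h^{(k)}(t,x_1,x_2)
\]
is regular and satisfies~\eqref{equ:hmodulus}.
By~\eqref{equ:apriori}, minimisers stay within a distance of their starting point which depends on $W$ only.
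Suppose $k$ is large and $\abs{\xi_3-10^k}<1$.
Then the minimisers starting at $\xi$ are exactly those for $h^{(k)}$, with a constant third coordinate appended, and the value functions agree.
By the Borel--Cantelli lemma, almost surely the optimal controls branch at $(0,0,10^k)$ for all large $k$.
\end{proof}

To analyse a single stage, we omit the index $j$ and rescale.
Put
\[
X(s)=(Y(s),Z(s))=x(t)/\epsilon,\qquad B(s)=\mu^{1/2}\big(W(t)-W(t_{j+1})\big),
\]
and denote derivatives in $s$ by a prime.
In units of $\epsilon^2\mu$, the costs incurred on an interval $J\subset[0,S]$ are $\frac12\int_J\abs{X'}^2\,\dd s+\Phi_J(X)$, where
\[
\Phi_J(X)=\frac{\epsilon^2\mu}2\int_J\theta^2\chi(Z/K)^2\,\dd s-\re\int_J\theta\,\chi(Z/K)\,e^{-\ii Y}\dd B .
\]
Equation~\eqref{equ:el} becomes
\begin{gather}
\label{equ:scaled}
\dd Y'=-\theta\,\chi(Z/K)\im(e^{-\ii Y}\dd B),\qquad
\dd Z'=-K^{-1}\chi'(Z/K)\,\dd M,\\
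\nonumber
\text{where}\quad\dd M=\theta\re(e^{-\ii Y}\dd B)-\epsilon^2\mu\,\theta^2\chi(Z/K)\,\dd s .
\end{gather}
Since $\epsilon^2\mu S\leq1$, the terms containing $\epsilon^2\mu$ have bounded integrals over the whole stage.
For $v\in\R$ we write $B^v(s)=\int_0^se^{-\ii vr}\,\dd B(r)$.
For each fixed $v$ this is again a standard planar Wiener process.
The oscillation of a function on $J$ is denoted by $\osc_J$.

\begin{lemma}
\label{lem:local}
Let $J\subset[0,S]$ have length $L\geq1$, and let $X\in H^1(J)$ have mean velocity $(v_1,v_2)$.
Suppose that the costs of $X$ on $J$ do not exceed those of the affine path with the same endpoints.
Suppose also that $\osc_JB^v\leq L$ for some $v$ with $\abs{v-v_1}\leq1/L$.
Then $\abs{\Phi_J(X)}\leq CL^3$ and $\osc_JM\leq CL^3$.
If in addition $X$ satisfies~\eqref{equ:scaled}, then
\[
\osc_JY'\leq CL^3,\qquad\osc_JZ'\leq CL^3/K .
\]
\end{lemma}

\begin{proof}
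Put $\mathcal E=\int_J\abs{X'-(v_1,v_2)}^2\,\dd s$, and let $F$ be one of $1,\chi,\chi'$.
If $v_2\geq0$, then $\abs{Z'}\leq Z'+2\abs{Z'-v_2}$, and if $v_2<0$, then $\abs{Z'}\leq-Z'+2\abs{Z'-v_2}$.
In either case,
\[
\int_J\abs{F'(Z/K)}\frac{\abs{Z'}}K\,\dd s\leq\norm{F'}_{L^1(\R)}+2\norm{F'}_\infty\sqrt{L\mathcal E}.
\]
Further, $\int_J\abs{Y'-v}\,\dd s\leq1+\sqrt{L\mathcal E}$.
Hence the bounded function $\theta F(Z/K)e^{-\ii(Y-vs)}$ has total variation at most $C(1+\sqrt{L\mathcal E})$.
Integrating it against $B^v$ and using~\eqref{equ:parts}, we get
\begin{equation}
\label{equ:localint}
\Big|\int_{J'}\theta F(Z/K)e^{-\ii Y}\dd B\Big|\leq CL\big(1+\sqrt{L\mathcal E}\big)
\qquad\text{for all intervals }J'\subset J .
\end{equation}
The same holds for the affine path, with $\mathcal E=0$.
Comparing the costs of the two paths gives $\mathcal E\leq CL(1+\sqrt{L\mathcal E})$, and so $\mathcal E\leq CL^3$.
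The right hand side of~\eqref{equ:localint} is therefore at most $CL^3$, which implies all the claims.
\end{proof}

We divide $[0,S]$ into $S/\ell=\ell K2^j$ {\em windows} of length $\ell$.
A window $J=[s_0,s_1]$ is called {\em $v$--good} if $\osc_JB^v\leq\ell^{3/4}$ and there is a real $1$--Lipschitz function $w$ on $J^\circ=[s_0+1,s_1-1]$, vanishing at both ends, with
\begin{equation}
\label{equ:good}
\re\int_{J^\circ}e^{-\ii w}\,\dd B^v-\frac12\int_{J^\circ}(w')^2\,\dd s\geq c_0\ell .
\end{equation}
The absolute constant $c_0$ is fixed by the next lemma.

\begin{lemma}
\label{lem:good}
There is a $c_0>0$ so that for every window and every $v\in\R$, the probability that the window is not $v$--good is at most $C\exp(-c\sqrt\ell)$.
\end{lemma}

\begin{proof}
The reflection principle gives the required bound for the oscillation.
On each of the $\ell-2$ unit intervals of $J^\circ$, take $w(s)=\pm\delta\sin(\pi s)$, with the sign that makes the contribution to~\eqref{equ:good} larger.
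These contributions are independent, and each has the law of
\[
\int_0^1\cos(\delta\sin\pi s)\,\dd B_1+\Big|\int_0^1\sin(\delta\sin\pi s)\,\dd B_2\Big|-\frac{\pi^2\delta^2}4 ,
\]
where $B=B_1+\ii B_2$.
This variable has all exponential moments, and its mean is $\delta/\sqrt\pi+O(\delta^2)$.
Fix $\delta\in(0,1/\pi)$ for which the mean is positive, and let $c_0$ be half of the mean.
By Chernoff's bound, \eqref{equ:good} fails with probability at most $Ce^{-c\ell}$.
\end{proof}

We say that a window is {\em good for $x$} if it is $v$--good for some $v$ within $1/\ell$ of the mean of $Y'$ over the window.
The following lemma is deterministic.

\begin{lemma}
\label{lem:amplify}
If $x$ is a minimiser and all windows of stage $j$ are good for $x$, then the implication~\eqref{equ:amplify} holds for this $j$.
\end{lemma}

\begin{proof}
Consider a window $J=[s_0,s_1]$, with $v$ and $w$ as in the definitions above.
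We write $Z_0,Z_0'$ and $Z_1,Z_1'$ for the values of $Z,Z'$ at its endpoints.
Since $K=\ell^5$, Lemma~\ref{lem:local} gives
\begin{equation}
\label{equ:window}
\osc_JM\leq C\ell^3,\qquad\osc_JZ'\leq C\ell^{-2}.
\end{equation}

{\em Step 1. If $\abs{Z'}\leq2$ on $J$, then $M(s_1)-M(s_0)\geq1$.}
Choose $k\in\Z$ with $\abs{Y(s_0)-vs_0-2\pi k}\leq\pi$.
Let $\tilde w=w+2\pi k$ on $J^\circ$, and extend it affinely to the two remaining unit intervals so that $\tilde Y(s)=vs+\tilde w(s)$ has the same endpoints as $Y$.
Then $\abs{\tilde w'}\leq\pi+1$.
As the endpoints agree,
\[
\int_J\big((\tilde Y')^2-(Y')^2\big)\,\dd s=\int_J\big((\tilde w')^2-(Y'-v)^2\big)\,\dd s\leq\int_J(\tilde w')^2\,\dd s .
\]
Comparing the minimiser $(Y,Z)$ with $(\tilde Y,Z)$ therefore yields
\[
\re\int_J\theta\chi(Z/K)e^{-\ii Y}\dd B\geq\re\int_J\theta\chi(Z/K)e^{-\ii\tilde w}\,\dd B^v-\frac12\int_J(\tilde w')^2\,\dd s .
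\]
Without the factor $\chi(Z/K)$, the real parts of both indefinite integrals have oscillation at most $C\ell^3$, by~\eqref{equ:window} and~\eqref{equ:parts}, respectively.
That factor has total variation at most $C\ell/K$.
By~\eqref{equ:parts}, we may replace it on both sides by the constant $\chi_0=\chi(Z_0/K)\in[1,2]$, with an error of at most $C\ell^4/K=C/\ell$.
On the right hand side, the two end intervals contribute $O(\ell^{3/4})$.
The interval $J^\circ$ contributes at least $c_0\ell$, since $\theta=1$ there, $\chi_0\geq1$, and the first term in~\eqref{equ:good} is positive.
Hence $M(s_1)-M(s_0)\geq c_0\ell/2-C\ell^{3/4}\geq1$.

{\em Step 2. Put $\Xi=Z+KZ'$. If $Z_0>0$ and $Z_0'>0$, then}
\begin{equation}
\label{equ:step}
Z_1'>0,\qquad Z_1\geq\frac{Z_0+\ell Z_0'}2,\qquad
\Xi_1\geq\min\Big\{\Big(1+\frac1{16K}\Big)\Xi_0,\ \frac K2\Big\}.
\end{equation}
If $Z_0'>1$, then $Z'\geq Z_0'/2$ on $J$ by~\eqref{equ:window}, and all three claims follow.

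Suppose $Z_0'\leq1$.
Then $\abs{Z'}\leq2$ on $J$, and Step~1 applies.
We write the second equation in~\eqref{equ:scaled} as $\dd Z'=Z\,\dd Q$, where
\[
Q(s)=K^{-2}\int_{s_0}^sa(Z/K)\,\dd M .
\]
Put $q=K^{-2}a(Z_0/K)\leq2\ell^{-10}$.
Since $\abs{a'}\leq2a$, the function $K^{-2}a(Z/K)$ has total variation at most $Cq\ell/K$ on $J$.
Thus $Q$ differs from $q(M-M(s_0))$ by at most $Cq/\ell$, and
\[
\abs Q\leq Cq\ell^3\ \text{ on }J,\qquad Q(s_1)\geq q/2 .
\]
By~\eqref{equ:parts},
\begin{equation}
\label{equ:volterra}
Z'(s)=Z_0'+Z_0Q(s)+\int_{s_0}^s\big(Q(s)-Q(r)\big)Z'(r)\,\dd r .
\end{equation}
The last integral is at most $Cq\ell^4\sup_J\abs{Z'}$ in absolute value.
As $q\ell^4$ is small, we first obtain $\sup_J\abs{Z'}\leq2Z_0'+Cq\ell^3Z_0$, and then the bound $C\ell^{-6}Z_0'+C\ell^{-3}qZ_0$ for that integral.
Evaluating~\eqref{equ:volterra} at $s_1$, and integrating it over $J$, gives
\[
Z_1'\geq(1-C\ell^{-6})Z_0'+\frac q4Z_0,\qquad
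Z_1\geq(1-Cq\ell^4)Z_0+\frac\ell2Z_0' .
\]
This proves the first two claims, and also
\[
\Xi_1-\Xi_0\geq\Big(\frac\ell2-\frac C\ell\Big)Z_0'+\Big(\frac K4-C\ell^4\Big)qZ_0\geq Z_0'+\frac{Kq}8Z_0 .
\]
If $Z_0\leq K$, then $q\geq1/(2K^2)$, and the right hand side is at least $\Xi_0/(16K)$.
If $Z_0>K$, then $\Xi_1\geq\Xi_0>K$.
This proves~\eqref{equ:step}.

{\em Step 3.}
The premise of~\eqref{equ:amplify} says that $Z(0)\geq\epsilon=\exp(-2^j)$ and $Z'(0)>0$.
We can thus apply~\eqref{equ:step} to all windows in turn.
Since
\[
\epsilon\Big(1+\frac1{16K}\Big)^{\ell K2^j-1}\geq\exp\big((\ell/40-1)2^j\big)\geq K,
\]
we have $\Xi\geq K/2$ at the beginning of the last window.
For that window, \eqref{equ:step} gives $Z'(S)>0$ and $Z(S)\geq\ell\,\Xi_0/(2K)\geq\ell/4\geq1$, as required.
\end{proof}

It remains to show that the windows are good for the minimiser, whose velocity depends on the noise.
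A union bound over all conceivable velocities would involve about $\exp(2^j)$ values of $v$, far too many for Lemma~\ref{lem:good}.
We will instead locate the velocity without using the noise of the stage in question.
Let $A^{(j)}$ be the functional~\eqref{equ:energy} with $h$ replaced by $h-h_j$.
It depends only on the increments of $W$ outside $I_j$.

\begin{lemma}
\label{lem:near}
Let $\tilde A$ be $A$ or one of the $A^{(j)}$, let $\tilde V$ be its minimum over paths starting at $0$, and let $b>0$.
There are random variables $p_-\leq p_+$, determined by $\tilde A$, with $\Ex(p_+-p_-)=4b$ and
\[
x(0)=0,\quad\tilde A(x)\leq\tilde V+b^2\quad\Longrightarrow\quad p_-\leq y(1)\leq p_+ .
\]
In particular, almost surely all minimisers of $A$ starting at $0$ have the same $\dot y(0)$.
\end{lemma}

\begin{proof}
Let $G(p)$ be the infimum of $\tilde A$ over paths with $z(0)=0$ and $y=p$ on $[0,1]$.
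By~\eqref{equ:apriori}, we have $\abs G\leq C(1+\norm W_\infty^2)$, and the infimum can be restricted to paths with $\norm{\dot x}_2$ bounded independently of $p$.
On such paths, the derivative of $\tilde A$ under translations is bounded by~\eqref{equ:young}.
Hence $G$ is continuous.

By~\eqref{equ:hj}, adding a constant $p$ to $y$ has the same effect on $\tilde A$ as multiplying the increments of $W$ on each $I_k$ by $e^{-\ii p/\epsilon_k}$.
This operation preserves Wiener measure, so $G$ is a stationary process.
For $r\in\R$, let $p^*(r)$ be the largest minimiser of
\[
F_r(p)=\tfrac12(p-r)^2+G(p).
\]
Then $p^*(r)-r$ is integrable, and its law does not depend on $r$.
The variables $p_\pm=p^*(\pm b)\pm b$ thus satisfy $\Ex(p_+-p_-)=4b$.

Since $h$ vanishes on $[0,1]$, the number $F_0(p)$ is the infimum of $\tilde A$ subject to $x(0)=0$ and $y(1)=p$.
If $x$ is as in the statement and $p=y(1)$, it follows that
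\[
b^2\geq F_0(p)-F_0(p^*(r))=F_r(p)-F_r(p^*(r))+r\big(p-p^*(r)\big)\geq r\big(p-p^*(r)\big).
\]
Taking $r=\pm b$ gives $p_-\leq p\leq p_+$.
For the last claim, let $b\to0$ along a sequence and recall that $\dot y(0)=y(1)$ for minimisers.
\end{proof}

\begin{lemma}
\label{lem:allgood}
Fix $\Lambda$.
With probability tending to one as $j_0\to\infty$, all windows of all stages are good for all minimisers of $A$ starting at $0$.
\end{lemma}

\begin{proof}
Recall that $\varrho\to0$.
By~\eqref{equ:apriori}, with probability tending to one, all minimisers of $A$ and of every $A^{(j)}$ satisfy $\norm{\dot x}_2\leq1$.
For each $j\geq j_0$, let $p_\pm$ be given by Lemma~\ref{lem:near} for $A^{(j)}$ and $b=\epsilon\mu^2$, and consider the following events.
\begin{enumerate}
\item $\osc_{[0,S]}B^v\leq S$ for all $v\in S^{-1}\Z$ with $\abs v\leq2/(\epsilon S)$.
\item $p_+-p_-\leq\epsilon\mu^3$.
\item Every window is $v$--good for all $v\in\ell^{-1}\Z$ with $\abs{v-p_-/(\epsilon\mu)}\leq4\mu^3$.
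\end{enumerate}
The first fails with probability at most $C\epsilon^{-1}e^{-cS}$, and the second with probability at most $4/\mu$.
The variable $p_-$ is independent of $B$.
Conditioning on it and using Lemma~\ref{lem:good}, we see that the third event fails with probability at most
\[
C\mu^4\exp(-c\sqrt\ell)\leq Cj^{92}\,16^j\exp(-cj^{3/2}).
\]
All three bounds are summable in $j$ and do not depend on $j_0$.
We may therefore assume that all these events occur, for every $j\geq j_0$.

Let $x$ and $\tilde x$ be minimisers of $A$ and $A^{(j)}$ starting at $0$.
After rescaling, their mean velocities on $[0,S]$ are at most $1/(\epsilon S)$, and $\tilde x$ is affine on $I_j$.
By event~(a), Lemma~\ref{lem:local} applies to both paths with $J=[0,S]$.
For each of them we obtain
\[
\abs{A-A^{(j)}}\leq C\epsilon^2\mu S^3\leq\tfrac12\epsilon^2\mu^4=\tfrac12b^2 .
\]
As $A(x)\leq A(\tilde x)$, it follows that $A^{(j)}(x)\leq A^{(j)}(\tilde x)+b^2$.
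Hence $\dot y(1)=y(1)\in[p_-,p_+]$.

Lemma~\ref{lem:local} also gives $\osc_{I_k}\dot y\leq C\epsilon_k\mu_kS_k^3\leq\epsilon_k\mu_k^4$ for every $k\geq j_0$.
By event~(b) and the continuity of $\dot y$, we have for $t\in I_j$
\[
\abs{\dot y(t)-p_-}\leq\epsilon_j\mu_j^3+\sum_{k\geq j}\epsilon_k\mu_k^4\leq3\epsilon_j\mu_j^4 .
\]
Thus $Y'=\dot y/(\epsilon\mu)$ stays within $3\mu^3$ of $p_-/(\epsilon\mu)$.
By event~(c), every window of stage $j$ is good for $x$.
\end{proof}

\section{Application to geophysical models}
\label{sec:example}
Section~6 of~\cite{B} verifies the standing hypotheses for a class of models $f=f_1+f_2$ with $f_2$ quadratic and energy conserving, which includes the Lorenz'63 and Lorenz'96 systems.
The running costs there are
\[
\phi=\tfrac12h^{\mathrm t}R(t)h+\tfrac12u^{\mathrm t}S(t)u,\qquad\psi=-h^{\mathrm t}R(t),
\]
where $R$ and $S$ now denote continuously differentiable symmetric matrices, with $S$ uniformly positive definite.
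For these problems, $\upsilon$ is the projection of $-S^{-1}g^{\mathrm t}\lambda$ onto $U$ in the scalar product given by $S$.
It is therefore locally Lipschitz in $(x,\lambda)$, and
\[
\DD_3m=f+g\upsilon,\qquad
\DD_2m=h^{\mathrm t}R\,\DD_2h+\lambda\cdot(\DD_2f+\DD_2g\,\upsilon).
\]
Hypothesis~\ref{hyp:modulus} holds as soon as $\DD_2f_1$, $\DD_2g$ and $\DD_2h$ have modulus of continuity $C\omega$ in $x$ on bounded sets.
If the signal is independent of the noise, Theorem~\ref{thm:stable} then gives the criterion~\eqref{equ:criterion} almost surely.
If $h$ is linear in $x$ and $f,g$ have continuous second derivatives in $x$, Theorem~\ref{thm:pathwise}(a) gives the criterion for every observation path, which confirms a conjecture made in that section.
On the other hand, the examples of Theorem~\ref{thm:branch} belong to this class, with $f_1=f_2=0$.
The exponent $3/2$ therefore cannot be increased within it.

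\end{document}
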